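\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[comma,authoryear]{natbib}
\usepackage[margin=3.3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Elementary Proofs for Differential Privacy Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilbert and McMillan showed that a black-box tester for differential privacy can be used to tell neighbouring databases apart, and they bounded the cost of testing with and without an untrusted description of the algorithm. We give short, self-contained proofs of this theorem and of all six entries in their table of main results. For the first theorem we keep their reduction and treat all four privacy notions in one step. The main simplification is in the almost linear lower bound for approximate privacy. There we replace Valiant's low-frequency blindness theorem by a birthday bound and the fact that simple real roots survive a small perturbation of a polynomial. None of our proofs uses Poissonisation or polynomial approximation.
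\end{abstract}

\section{Introduction}

Users of a proprietary algorithm often cannot inspect the code behind its claim of differential privacy (DP). They can only submit databases and observe the answers. How many answers are needed to check the claim? \citet{GM} posed this as a property testing problem.

\begin{mydef}[Privacy tester]
A \emph{$\Xi$-privacy tester} with proximity parameter $\alpha$ and query complexity $r$ receives side information $S$ and runs an algorithm $\A$ at most $r$ times on each database. It must meet two requirements, each with probability at least $2/3$:
\begin{enumerate}
\item (Completeness) If $\A$ is $\Xi$-private and $S$ is accurate, it accepts.
\item (Soundness) If $\A$ is $\alpha$-far from $\Xi$-private, it rejects, whatever $S$ is.
\end{enumerate}
\end{mydef}

Their main theorem says that \emph{verifying} privacy is at least as hard as \emph{breaking} it. If such a tester exists, then every $\alpha$-far algorithm has two neighbouring inputs that can be told apart from $r$ outputs. They then quantify the cost of verification for outputs in $[n]$, for both pure (pDP) and approximate (aDP) privacy. Table~\ref{results} lists these bounds in the form proved here. The side information is either empty or a full description of the output distributions, and $\beta$ is the smallest probability in that description. The pDP upper bound is better than the original by a factor of $1/\beta$. The other entries have the original orders.

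\begin{table}[t]
\caption{Queries per database, for fixed $\epsilon$ and $\delta$.}\label{results}
\begin{center}\small
\begin{tabular}{lcc}
\toprule
& No information & Full information\\
\midrule
pDP & No tester [Theorem~\ref{nogo}] & $\Omega(1/(\alpha^2\beta))$ [Theorem~\ref{pureLB}]\\
& & $O(\ln n/(\alpha^2\beta))$ [Theorem~\ref{pureUB}]\\
\midrule
aDP & $\Omega(\max\{n^{1-o(1)},1/\alpha^2\})$ [Theorem~\ref{approxLB}] & $O(\sqrt n/\alpha^2)$ [Proposition~\ref{approxFI}]\\
& $O(n/\alpha^2)$ [Theorem~\ref{approxUB}] & \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Section~\ref{background} fixes the model. The proofs that follow gain different amounts over the known ones:
\begin{itemize}
\item The distinguishability theorem follows from one inclusion between sets of pairs (Section~\ref{dist}). The original reduction was already short, and its idea is unchanged. We remove the choice of a worst pair and the separate argument for random privacy.
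\item The $n^{1-o(1)}$ lower bound, the deepest of the results, is proved from scratch in about a page (Section~\ref{noinfo}). This is our main contribution.
\item The other lower bounds follow by writing the acceptance probability as a polynomial (Section~\ref{two}). The testers use only empirical frequencies (Sections~\ref{noinfo} and~\ref{fullinfo}).
\end{itemize}

\section{Background and Problem Formulation}\label{background}

An algorithm $\A$ assigns to each database $D$ an output distribution $P_D$ on $[n]$, where $n\ge2$. Databases are \emph{neighbours} if they differ in one record. We write $P^r$ for the law of $r$ independent draws from $P$, and we use
\begin{align*}
D_\infty(P,Q)&=\max_{i:P(i)>0}\ln\frac{P(i)}{Q(i)},&
\delta_\epsilon(P,Q)&=\max_{E\subseteq[n]}\bigl(P(E)-e^\epsilon Q(E)\bigr),\\
\|P-Q\|_\TV&=\delta_0(P,Q)=\tfrac12\|P-Q\|_1,&
\chi^2(P,Q)&=\sum_i\frac{(P(i)-Q(i))^2}{Q(i)}.
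\end{align*}
Terms $0/0$ count as zero. Throughout, $\epsilon,\delta,\gamma\ge0$ and $\alpha>0$.

\subsection{Privacy Definitions}

Each privacy notion compares a loss $\ell$ with a budget $\tau$. The pure notions take $(\ell,\tau)=(D_\infty,\epsilon)$, and the approximate notions take $(\ell,\tau)=(\delta_\epsilon,\delta)$. Call an ordered pair of neighbours $(D,D')$ \emph{safe} if $\ell(P_D,P_{D'})\le\tau$, and \emph{bad} if $\ell(P_D,P_{D'})>\tau+\alpha$.

\begin{mydef}[Private and far algorithms]\label{far}
Under pDP and aDP, an algorithm is \emph{private} if every pair is safe, and \emph{$\alpha$-far} if some pair is bad. Under the random notions RpDP and RaDP, it is \emph{private} if a random pair is safe with probability at least $1-\gamma$, and \emph{$\alpha$-far} if a random pair is bad with probability greater than $\gamma+\alpha/\lambda$.
\end{mydef}

Here $\lambda>0$ weighs errors in $\gamma$ against errors in $\tau$. A random pair is obtained by drawing a database from the data distribution and resampling its first record.\footnote{This is the meaning of ``far'' used in the proofs of \citet{GM}. Their Table~2 combines the two coordinates with a minimum. Read literally, that would make no algorithm far, since every algorithm is private with $\gamma=1$.}

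\subsection{Problem Formulation}

We write $(P_0,P_1)$ for an algorithm whose only inputs are two neighbours, $0$ and $1$. As in the proof of Theorem~6 of \citet{GM}, testers can be run on such algorithms, and the random pair is then $(0,1)$. Section~\ref{two} explains the role of this convention. The bounds in Table~\ref{results} concern these two-database algorithms, as do the originals. In the \emph{no information} setting $S$ is empty. In the \emph{full information} setting $S$ lists a distribution $Q_D$ for each $D$, and it is accurate if $Q_D=P_D$ for all $D$.

\subsection{Related Work}

The model, the results that we reprove, and the reduction in Section~\ref{dist} are due to \citet{GM}. Our two-point examples and testers are variants of theirs. We do not revisit their conversion of two-database testers into testers for random privacy.

Their almost linear lower bound invokes the low-frequency blindness theorem of \citet{Val}, whose proof combines Poisson approximation with moment matching. Moment matching was used earlier by \citet{RRSS}. Sharper bounds of order $n/\log n$ are known for total variation distance \citep{VV,CJKL} and for estimating $\delta_\epsilon$ \citep{LO}. They rest on a multivariate central limit theorem or on polynomial approximation, and \citet{Can} gives a recent exposition of the polynomial method. We obtain $n^{1-o(1)}$ and not these sharper bounds.

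Two devices in our proof are borrowed. \citet{AOST} match power sums by perturbing a polynomial with distinct real roots. \citet{CW} build hard instances from independently permuted blocks with matching moments, obtaining an exponent that tends to $1$ as the gap between the hypotheses tends to $0$. Our Lemma~\ref{match} matches any number of moments at a fixed gap, which is what privacy testing requires.

\section{Lower Bounds via Distinguishability}\label{dist}

We begin with the link between verifying and breaking a guarantee.

\begin{mydef}
Two databases $D,D'$ are \emph{$r$-distinguishable under $\A$} if some randomised test, which may depend on $\A$, accepts a sample from $P_D^r$ and rejects a sample from $P_{D'}^r$, each with probability at least $2/3$.
\end{mydef}

\begin{thm}[Gilbert and McMillan, Theorem 6]\label{main}
In either information setting, let $T$ be a $\Xi$-privacy tester with proximity parameter $\alpha$ and query complexity $r$. Let $\A$ be $\alpha$-far from $\Xi$-private.
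\begin{itemize}
\item For pDP and aDP, some pair of neighbours is $r$-distinguishable under $\A$.
\item For RpDP and RaDP, a random pair of neighbours is $r$-distinguishable under $\A$ with probability at least $\gamma+\alpha/\lambda$.
\end{itemize}
\end{thm}

\begin{proof}
By Definition~\ref{far}, it suffices to show that \emph{every bad pair $(D,D')$ is $r$-distinguishable}. Given $x\in[n]^r$, run $T$ with side information that is accurate for $(P_D,P_D)$. Answer its queries to $0$ with fresh draws from $P_D$, and its queries to $1$ with the entries of $x$. If $x\sim P_D^r$, then $T$ sees the private algorithm $(P_D,P_D)$. If $x\sim P_{D'}^r$, it sees $(P_D,P_{D'})$, which is far. (For the random notions this uses $\gamma+\alpha/\lambda<1$, which holds because $\A$ is far.) Completeness and soundness give the two required probabilities.
\end{proof}

The proof does not need the supremum of the loss to be attained. It uses the query bound only for the description $(P_D,P_D)$, which matters when the cost of $T$ depends on its side information.

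\section{The Two Distribution Setting}\label{two}

For pDP and aDP, Theorem~\ref{main} holds even if $T$ works only on the domain of $\A$. Give $T$ side information that is accurate for the constant algorithm $P_D$, answer queries to $D'$ from $x$, and answer all other queries from $P_D$. The simulated algorithm is again either constant or far.

For random privacy the two-database convention cannot be dropped, because a tester can pool evidence across databases. To see this, take RaDP with $\Xi=(0,0,0)$, $\lambda=1$ and $\alpha=1/20$. Let a database be a single uniform record from $[M]$, with $M$ even, and let its output be a bit with mean $p_D$. The variance $V$ of $p_D$ over $D$ is $0$ for private algorithms and exceeds $\alpha^3/2$ for far ones. Draw two outputs $X_D,Y_D$ per database. With bars denoting averages over $D$, the statistic $\overline{XY}-\overline X\,\overline Y$ has mean $V$ and variance $O(1/M)$. So for large $M$ this domain has a tester with $r=2$. Yet the algorithm with $p_D=\frac12\pm\alpha$ on the two halves of $[M]$ is far, and none of its pairs is $2$-distinguishable, since $\|P_D^2-P_{D'}^2\|_\TV\le4\alpha<1/3$.

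From now on all algorithms have two inputs. Fix a tester $T$, its side information, and the distribution $R$ at input $0$. Let $\phi(x)\in[0,1]$ be the probability that $T$ accepts when input $1$ is answered from $x$. Then $T$ accepts $(R,P)$ with probability
\begin{equation}\label{poly}
a(P)=\sum_{x\in[n]^r}\phi(x)\,P(x_1)\cdots P(x_r).
\end{equation}
All our remaining lower bounds come from this formula. The first is the standard two-point bound of Le Cam.

\begin{lem}\label{twopoint}
If $(R,P)$ is private, the side information is accurate for it, and $(R,P')$ is $\alpha$-far, then $r\ge1/(3\chi^2(P',P))$.
\end{lem}

\begin{proof}
Put $c=\chi^2(P',P)$, which we may assume is finite. Since $1+\chi^2$ is multiplicative over products, \eqref{poly} and Cauchy--Schwarz give
\[\tfrac13\le a(P)-a(P')\le\|P^r-(P')^r\|_\TV\le\tfrac12\sqrt{(1+c)^r-1}.\]
Hence $e^{rc}\ge13/9>e^{1/3}$.
\end{proof}

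\section{No Information Setting}\label{noinfo}

Without side information, pure privacy cannot be tested at all. Approximate privacy can be tested, at a cost that is nearly linear in $n$.

\subsection{Unverifiability of pDP}

\begin{thm}[pDP lower bound]\label{nogo}
Without side information, there is no $\epsilon$-pDP tester with finite query complexity.
\end{thm}

\begin{proof}
Let $R_t=(1-t,t,0,\dots,0)$ and take $R=R_0$. The algorithm $(R,R_0)$ is private, while $D_\infty(R_t,R)=\infty$ for $t>0$. So $a(R_0)\ge2/3$ and $a(R_t)\le1/3$ for $0<t\le1$. But by \eqref{poly}, $a(R_t)$ is continuous in $t$.
\end{proof}

\subsection{Lower and Upper Bounds for aDP}

\begin{thm}[aDP lower bound]\label{approxLB}
Let $\delta>0$ and $\delta+\alpha<1/2$. Without side information, every $(\epsilon,\delta)$-aDP tester with proximity parameter $\alpha$ satisfies
\[r\ge\max\Bigl\{n^{1-o(1)},\frac1{16\alpha^2}\Bigr\}.\]
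The $o(1)$ tends to zero as $n\to\infty$, at a rate depending only on $\delta$.
\end{thm}

This covers the range $e^\epsilon/2+\delta+\alpha<1$ of Theorem~12 of \citet{GM}. Their term $1/\alpha^2$ is meant up to a constant, as their table and proof show.

We will split $[n]$ into blocks of constant size, arranged so that $k$ samples from a block reveal nothing about whether the algorithm is private. A tester must then hit some block $k+1$ times. The next lemma supplies the probabilities inside a block. The idea is that two very spread out distributions have nearly the same low moments, and $k$ heavy atoms can absorb the difference exactly.

\begin{lem}\label{match}
For every $k\ge1$ and $0<\delta<1$ there are probability vectors $p,q$ of a common length $s$ such that:
\begin{enumerate}
\item every entry of $p$ is at least $(1-\delta)/s$;
\item at least half of the entries of $q$ are zero;
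\item $f(p)=f(q)$ for every symmetric polynomial $f$ of degree at most $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix distinct positive numbers $u_1,\dots,u_k$ with sum $\delta$, and put
\[H(z)=\prod_{i=1}^k(1+u_iz),\qquad L_N(z)=\Bigl(1+\frac{(1-\delta)z}{N}\Bigr)^N.\]
Let $H_N$ be the power series $HL_{3N}/L_N$ truncated after degree $k$. As $N\to\infty$, both $L_N$ and $L_{3N}$ tend coefficientwise to $e^{(1-\delta)z}$, so $H_N\to H$. The polynomial $H$ changes sign across each of $k$ disjoint intervals of negative numbers, so for large $N$ the same holds for $H_N$. Since $H_N(0)=1$, it follows that $H_N(z)=\prod_{i=1}^k(1+v_iz)$ with all $v_i>0$. Set $s=k+3N$ and
\[
p=\Bigl(u_1,\dots,u_k,\underbrace{\tfrac{1-\delta}{3N},\dots,\tfrac{1-\delta}{3N}}_{3N}\Bigr),\qquad
q=\Bigl(v_1,\dots,v_k,\underbrace{\tfrac{1-\delta}{N},\dots,\tfrac{1-\delta}{N}}_{N},\underbrace{0,\dots,0}_{2N}\Bigr).
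\]
The first two properties hold for large $N$. By the choice of $H_N$,
\[\prod_i(1+p_iz)=HL_{3N}\equiv H_NL_N=\prod_i(1+q_iz)\pmod{z^{k+1}}.\]
Thus the elementary symmetric polynomials $e_1,\dots,e_k$ agree at $p$ and $q$. In particular $q$ sums to $1$. The third property follows because every symmetric polynomial of degree at most $k$ is a polynomial in $e_1,\dots,e_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approxLB}]
Fix $k$ and take $p,q,s$ from Lemma~\ref{match}. For $n\ge s$, let $m=\lfloor n/s\rfloor$, regard $[m]\times[s]$ as a subset of $[n]$, and let $R$ be uniform on this subset. Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[s]$, and for $w\in\{p,q\}$ put
\[P_w(b,i)=w_{\pi_b(i)}/m.\]
We always have $P_p\ge(1-\delta)R$, so $\|P_p-R\|_\TV\le\delta$ and $(R,P_p)$ is private. Also, $P_q$ always vanishes on a set of $R$-measure at least $1/2>\delta+\alpha$, so $(R,P_q)$ is far.

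Let $\mu_w=\E_\pi P_w^r$. For a sample $x=((b_1,i_1),\dots,(b_r,i_r))$,
\[\mu_w(x)=m^{-r}\prod_{b=1}^m\E_{\pi_b}\prod_{j:\,b_j=b}w_{\pi_b(i_j)}.\]
The factor for block $b$ is a symmetric polynomial in $w$ whose degree is the number of samples in that block. Hence $\mu_p(x)=\mu_q(x)$ unless some $k+1$ samples share a block. Under $\mu_p$ the labels $b_j$ are independent and uniform, so this event has probability at most $\binom r{k+1}m^{-k}$. Averaging \eqref{poly} gives
\[\frac13\le\E_\pi\bigl[a(P_p)-a(P_q)\bigr]=\sum_x\phi(x)\bigl(\mu_p(x)-\mu_q(x)\bigr)\le\frac{r^{k+1}}{m^k}.\]
Since $s$ depends only on $k$ and $\delta$, we get $r\ge c_{k,\delta}\,n^{k/(k+1)}$ with $c_{k,\delta}>0$. This holds for every $k$, so $r\ge n^{1-o(1)}$.

For the second bound, take $\alpha<\alpha'<\frac12-\delta$ and distributions on $\{1,2\}$ with
\[R(1)=\tfrac14e^{-\epsilon},\qquad P(1)=\tfrac14+\delta,\qquad P'(1)=\tfrac14+\delta+\alpha'.\]
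Then $\delta_\epsilon(P',R)=\delta+\alpha'$, so $(R,P')$ is far. The algorithm $(R,P)$ is private, because $\delta_\epsilon(P,R)=\delta$, $R(1)\le P(1)$ and
\[R(2)-e^\epsilon P(2)=\delta+\tfrac14(1-e^{-\epsilon})-(\tfrac34-\delta)(e^\epsilon-1)\le\delta.\]
Finally, $\chi^2(P',P)=\alpha'^2/(P(1)P(2))\le16\alpha'^2/3$. Apply Lemma~\ref{twopoint} and let $\alpha'\downarrow\alpha$.
\end{proof}

For the upper bound, write $d(P_0,P_1)=\max\{\delta_\epsilon(P_0,P_1),\delta_\epsilon(P_1,P_0)\}$. Comparing event by event gives
\begin{equation}\label{lip}
|d(P_0,P_1)-d(Q_0,Q_1)|\le e^\epsilon\bigl(\|P_0-Q_0\|_\TV+\|P_1-Q_1\|_\TV\bigr).
\end{equation}
So it is enough to learn both distributions, and no variance estimate for the test statistic is needed.

\begin{thm}[aDP upper bound]\label{approxUB}
Without side information, $(\epsilon,\delta)$-aDP can be tested with $r=\lceil36e^{2\epsilon}n/\alpha^2\rceil$.
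\end{thm}

\begin{proof}
Accept when the empirical distributions satisfy $d(\hat P_0,\hat P_1)\le\delta+\alpha/2$. For $b=0,1$,
\[\E\|\hat P_b-P_b\|_\TV\le\tfrac12\sum_i\sqrt{P_b(i)/r}\le\tfrac12\sqrt{n/r}.\]
By \eqref{lip}, the expected absolute error in $d$ is at most $\alpha/6$. By Markov's inequality, the error exceeds $\alpha/2$ with probability at most $1/3$.
\end{proof}

\section{Full Information Setting}\label{fullinfo}

The tester now holds a description $(Q_0,Q_1)$. It can reject at once if the description is not private. In the upper bounds we therefore assume that the description is private, and only compare it with the black box. We take $\alpha\le1$, which loses nothing for aDP. The original pDP analysis also assumes that $\alpha$ is small.

\begin{prop}\label{approxFI}
With full information, $(\epsilon,\delta)$-aDP can be tested with $r=O(e^{2\epsilon}\sqrt n/\alpha^2)$.
\end{prop}

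Gilbert and McMillan deduce this from a known identity tester. We include one for completeness and claim no novelty for it. It is a weighted $\chi^2$ statistic in the spirit of \citet{ADK}, computed with the usual device of splitting the sample.

\begin{proof}
Put $\eta=\alpha^2e^{-2\epsilon}/2$ and $t=\lceil100\sqrt n/\eta\rceil$. For each input $b$, define
\[w_i=Q_b(i)+1/n,\qquad y_i=(P_b(i)-Q_b(i))/\sqrt{w_i},\qquad\Delta=\|y\|_2^2.\]
Let $Z$ be the inner product of two independent empirical estimates of $y$, each from $t$ samples. Reject if $Z>\eta/2$ for either input.

Each estimate is unbiased, with covariance $\Sigma\preceq\operatorname{diag}(P_b(i)/(tw_i))$. Since $P_b(i)/w_i\le1+\sqrt n|y_i|$, the Frobenius norm of $\Sigma$ is at most $K=\eta(1+\sqrt\Delta)/100$. Therefore
\[\E Z=\Delta,\qquad\operatorname{Var}Z=2y^\top\Sigma y+\operatorname{tr}\Sigma^2\le2\Delta K+K^2.\]
If the description is accurate, then $\Delta=0$, and by Chebyshev's inequality each input causes rejection with probability at most $4\cdot10^{-4}$. If the algorithm is far, then \eqref{lip} gives $\|P_b-Q_b\|_1>\alpha e^{-\epsilon}$ for some $b$. As $\sum_iw_i=2$, Cauchy--Schwarz gives $\Delta>\eta$ for this input. Since $\eta\le1$, we get $K\le\Delta/50$ and $\operatorname{Var}Z\le\Delta^2/20$. So the tester rejects with probability at least $4/5$.
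\end{proof}

For pure privacy the comparison must be multiplicative. Its cost is governed by $\beta=\min_{b,i}Q_b(i)$.

\begin{thm}[pDP upper bound]\label{pureUB}
With full information and $\beta>0$, $\epsilon$-pDP can be tested with $r=\lceil384\ln(12n)/(\alpha^2\beta)\rceil$.
\end{thm}

\begin{proof}
Accept when every $\hat P_b(i)$ is within a factor $e^{\alpha/4}$ of $Q_b(i)$. We use the Chernoff bound $\Pr(|X-rp|>urp)\le2e^{-u^2rp/3}$ for $X\sim\mathrm{Bin}(r,p)$ and $0<u\le1$. With $u=\alpha/8$, it shows that a frequency with mean $p\ge\beta/2$ is within a factor $e^{\alpha/4}$ of $p$, except with probability at most $1/(6n)$. A union bound over the $2n$ frequencies gives completeness.

If the algorithm is far, some $P_b(i)$ differs from $Q_b(i)$ by a factor greater than $e^{\alpha/2}$. When $P_b(i)\ge\beta/2$, the same estimate shows that this coordinate causes rejection with probability at least $1-1/(6n)$. When $P_b(i)<\beta/2$, comparison with a binomial of parameter $\beta/2$ gives $\hat P_b(i)\le e^{\alpha/4}\beta/2<e^{-\alpha/4}Q_b(i)$ with at least that probability.
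\end{proof}

The lower bound, like the original, is proved for a worst-case description. The condition on $\beta$ leaves room for one probability to be $e^\epsilon$ times another, so it holds for every description whose loss is exactly $\epsilon$.

\begin{thm}[pDP lower bound]\label{pureLB}
Let $\alpha>0$ and $0<\beta\le1/(n-1+e^\epsilon)$. There is a description with smallest probability $\beta$ on which every $\epsilon$-pDP tester with proximity parameter $\alpha$ needs $r\ge1/(24\alpha^2\beta)$.
\end{thm}

\begin{proof}
Let $U_t$ put mass $t$ on $1$ and spread the rest evenly over $\{2,\dots,n\}$. Take $R=U_{e^\epsilon\beta}$, $P=U_\beta$ and $P'=U_{e^{-2\alpha}\beta}$. The description $(R,P)$ has smallest probability $\beta$. It is private, because $\beta\le1/(1+e^\epsilon)$ gives $1\le(1-\beta)/(1-e^\epsilon\beta)\le e^\epsilon$. The algorithm $(R,P')$ is far, because $R(1)/P'(1)=e^{\epsilon+2\alpha}$. Since
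\[\chi^2(P',P)=\frac{\beta(1-e^{-2\alpha})^2}{1-\beta}\le8\alpha^2\beta,\]
Lemma~\ref{twopoint} gives the result.
\end{proof}

\end{document}
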